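\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vmu}{{\bm{\mu}}}
\newcommand{\vbeta}{{\bm{\beta}}}
\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\ve}{{\bm{e}}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\acrit}{\alpha_{\mathrm{crit}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Turn, One Threshold: A Short Proof of the Three Regimes of Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the dynamics of Sharpness-Aware Minimization (SAM) with $\ell_2$ perturbations on a depth-2 linear diagonal network trained on one example. Moon, Si and Yun explain why this flow can favor minor features before major ones by a theorem that divides initialization scales into three regimes. We give a self-contained proof of that theorem in about one page, including the uniqueness of its implicit threshold and the strict bounds on it. The proof rests on one observation: every coordinate of the predictor grows at a rate that increases with a single weighted norm of the weights. It follows that this norm turns at most once, and that a multiplicative lead at initialization is never lost. These two facts replace the moment calculations, transversality arguments and stability analysis of the original proof. They also determine the limiting behavior of the predictor at every initialization scale.
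\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization \citep{foret} takes a small ascent step before it evaluates the gradient. This changes which solutions training finds, and linear diagonal networks are a standard model in which to study the change \citep{andriushchenko}.

\citet{moon} found that, on a depth-2 diagonal network, $\ell_2$-SAM can amplify the weak coordinates of the data first and the strong ones later. They call this \emph{sequential feature amplification}. Their explanation uses a scalar $m(t)$, a weighted norm of the weights, with the property that the fastest-growing feature is the one whose strength is nearest to $m(t)$. Their central result (Theorem~4.4 there) describes how $m(t)$ moves. For small initialization it only falls. For intermediate initialization it eventually rises, starting from a level that favors a non-major feature. For large initialization it favors the major feature throughout.

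The hard part is the boundary between the first two regimes, for which no formula is available. One must show that a single threshold separates the trajectories that collapse from those that recover. We show that this follows quickly from comparing two trajectories coordinate by coordinate.

\subsection{Summary of Our Contributions}

We work in the setting of \citet{moon}. Beyond calculus, we use only existence, uniqueness and continuous dependence for smooth ordinary differential equations (ODEs).
\begin{itemize}[leftmargin=*]
\item \textbf{Two short lemmas.} Once $m(t)$ stops falling, it rises forever (Lemma~\ref{lem:turn}). If one initialization avoids collapse, every larger one diverges (Lemma~\ref{lem:scale}). Each proof has one displayed identity.
\item \textbf{The three regimes.} From these lemmas we derive the full regime classification (Theorem~\ref{thm:main}). The argument does not need the limit of the threshold trajectory or the stability of any equilibrium.
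\item \textbf{Limits at every scale.} As a by-product, the predictor reaches $\bm 0$ in finite time below the threshold, converges to a multiple of $\ve_1$ at the threshold, and aligns with $\ve_d$ above it (Corollary~\ref{cor:limits}).
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Sequential Feature Amplification.}~
The only earlier proof of Theorem~\ref{thm:main} that we know is in \citet[Appendix~D.4]{moon}. It couples $m(t)$ to a moving barrier built from weighted moments of the data, establishes nine auxiliary statements, and ends with a stability argument for uniqueness. We keep two of its ideas: the coordinate equation (\ref{eq:system}), which we rederive, and the placement of the threshold between two open sets of initializations. Appendix~\ref{app:compare} compares the proofs.

\medskip
\noindent\textbf{SAM near Saddle Points.}~
The origin is a saddle point of our loss. \citet{compagnoni} and \citet{kim} show that saddles can attract SAM. Applied to the quadratic underlying our flow, Lemma~4.3 of the former gives the attracting region $m\le\mu_1/2$. Theorem~\ref{thm:main} also decides the fate of trajectories that start outside this region.

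\medskip
\noindent\textbf{Monotone Dynamics.}~
Our tools are classical. Lemma~\ref{lem:scale} adapts the Kamke--M\"uller comparison principle for cooperative systems \citep[see][]{smith}. Comparing multiples of one initial condition is also the usual way to study threshold solutions of superlinear heat equations \citep[e.g.,][]{quittner}. The sum of squares behind Lemma~\ref{lem:turn} is an unnormalized form of the calculation in the fundamental theorem of natural selection \citep{fisher}. We prove both lemmas directly.

\section{Preliminaries}

\noindent\textbf{Notation.}~
Let $[d]=\{1,\dots,d\}$. The symbols $\ve_j$, $\bm 1$ and $\odot$ denote a standard basis vector, the all-ones vector and the entrywise product. A dot denotes a time derivative.

\medskip
\noindent\textbf{Model, Data and Loss.}~
Fix $d\ge2$ and one example $(\vmu,+1)$ with $0<\mu_1<\dots<\mu_d$. The network has parameters $\vtheta=(\vw^{(1)},\vw^{(2)})\in(\R^d)^2$ and predictor $\vbeta=\vw^{(1)}\odot\vw^{(2)}$. Its loss is $\gL(\vtheta)=\ell(\langle\vbeta,\vmu\rangle)$ with $\ell(u)=\log(1+e^{-u})$. Both layers start at $\alpha\bm 1$, where $\alpha>0$ is the initialization scale.

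\medskip
\noindent\textbf{Rescaled Flow.}~
For a radius $\rho>0$, the $\ell_2$-SAM flow is $\dot\vtheta=-\nabla\gL(\hat\vtheta)$, where $\hat\vtheta=\vtheta+\rho\nabla\gL(\vtheta)/\|\nabla\gL(\vtheta)\|_2$. Dividing the velocity by the positive scalar $-\ell'(\langle\vbeta(\hat\vtheta),\vmu\rangle)$ only reparameterizes time, so it affects neither monotonicity nor the order of growth rates. The result is the \textbf{rescaled flow}: for $\{i,k\}=\{1,2\}$,
\[
\dot\vw^{(i)}=\vmu\odot\Big(\vw^{(k)}-\rho\,\frac{\vmu\odot\vw^{(i)}}{n_\vtheta}\Big),
\qquad
n_\vtheta:=\sqrt{\|\vmu\odot\vw^{(1)}\|_2^2+\|\vmu\odot\vw^{(2)}\|_2^2}.
\]
The layers remain equal by symmetry and uniqueness. Put $m:=n_\vtheta/(2\rho)$, which is $m_{\mathrm c}$ in \citet{moon}, and $c_j:=\mu_j^2/(2\rho^2)$. Then
\begin{equation}\label{eq:system}
\dot\beta_j=r_j(m)\,\beta_j,\qquad
r_j(m):=2\mu_j-\frac{\mu_j^2}{m},\qquad
m^2=\sum_{j=1}^d c_j\beta_j,\qquad
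\beta_j(0)=\alpha^2.
\end{equation}
We call $r_j(m)$ the \textbf{growth rate} of $\beta_j$. It satisfies $r_j'>0$ and vanishes only at $m=\mu_j/2$. We write $m_\alpha(t)$ when the scale matters.

\medskip
\noindent\textbf{Lifetime.}~
The system (\ref{eq:system}) is smooth where $m>0$, and the SAM perturbation is undefined at the origin. Let $[0,T_{\max})$ be the maximal interval of existence. All times below lie in this interval. Each $\beta_j$ stays positive, since it solves a scalar linear equation, and $e^{-2\mu_jt}\beta_j(t)$ decreases. If $T_{\max}$ is finite, $\vbeta$ therefore has a limit at $T_{\max}$, and the solution could be continued unless this limit is $\bm 0$. Thus
\begin{equation}\label{eq:life}
T_{\max}<\infty\quad\Longrightarrow\quad m(t)\to0\ \text{ as } t\to T_{\max}.
\end{equation}

\section{SAM with \texorpdfstring{$\ell_2$}{l2}-Perturbations: The Three Regimes}\label{sec:main}

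\subsection{Classification by Initialization Scale}

The classification involves three explicit scales:
\[
\alpha_0:=\frac{\rho\,\mu_1}{\sqrt2\,\|\vmu\|_2},\qquad
\acrit:=\frac{\rho\,\|\vmu\|_4^4}{\sqrt2\,\|\vmu\|_2\|\vmu\|_3^3},\qquad
\alpha_2:=\frac{\rho\,(\mu_{d-1}+\mu_d)}{\sqrt2\,\|\vmu\|_2}.
\]

\begin{theorem}[{\citealp[Theorem~4.4]{moon}}]\label{thm:main}
We have $\alpha_0<\acrit<\alpha_2$, and exactly one $\alpha_1\in(\alpha_0,\acrit)$ makes the following statements true.
\begin{enumerate}[label=\textup{\textbf{(Regime \arabic*)}},leftmargin=62pt]
\item For $\alpha<\alpha_1$, the function $m$ is strictly decreasing throughout. From some time $T_1$ on, every $\beta_j$ is strictly decreasing as well.
\item For $\alpha_1<\alpha<\alpha_2$, the function $m$ is strictly increasing from some time $T_2$ on, and $m(T_2)<\frac{\mu_{d-1}+\mu_d}{2}$.
\item For $\alpha>\alpha_2$, at every time we have $m>\frac{\mu_{d-1}+\mu_d}{2}$ and $r_d(m)>r_j(m)$ for all $j<d$.
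\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The link with feature amplification is the identity
\begin{equation}\label{eq:order}
r_k(m)-r_j(m)=(\mu_k-\mu_j)\Big(2-\frac{\mu_j+\mu_k}{m}\Big).
\end{equation}
For $k>j$, feature $k$ outgrows feature $j$ exactly when $m$ exceeds the midpoint of their strengths. As $m$ rises in Regime~2, the largest growth rate therefore passes to stronger and stronger features.

Each explicit scale describes the trajectory at time zero. From (\ref{eq:system}),
\[
m(0)=\frac{\alpha\|\vmu\|_2}{\sqrt2\,\rho},\qquad
2m(0)\,\dot m(0)=\frac{\alpha^2}{2\rho^2}\Big(2\|\vmu\|_3^3-\frac{\|\vmu\|_4^4}{m(0)}\Big).
\]
Consequently,
\begin{equation}\label{eq:signs}
m(0)-\tfrac{\mu_1}{2},\quad \dot m(0),\quad m(0)-\tfrac{\mu_{d-1}+\mu_d}{2}
\qquad\text{have the signs of}\qquad
\alpha-\alpha_0,\quad \alpha-\acrit,\quad \alpha-\alpha_2,
\end{equation}
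respectively. Only $\alpha_1$ depends on what happens later.

\subsection{Understanding the Threshold}

Since every $r_j$ is increasing, the system has positive feedback: larger coordinates make $m$ larger, and a larger $m$ speeds up every coordinate. We use this once along a single trajectory and once between two trajectories.

\begin{lemma}[One Turn]\label{lem:turn}
If $\dot m(t_0)\ge0$, then $T_{\max}=\infty$ and $\dot m(t)>0$ for all $t>t_0$.
\end{lemma}

\begin{lemma}[Scaling]\label{lem:scale}
Suppose $m_\alpha\ge\mu_1/2$ at all times, and let $\lambda>1$. Then the trajectories at scales $\alpha$ and $\lambda\alpha$ exist on $[0,\infty)$, they satisfy $m_{\lambda\alpha}\ge\lambda m_\alpha$, and $m_{\lambda\alpha}(t)\to\infty$.
\end{lemma}

Both proofs are in Appendix~\ref{app:lemmas}. The lemmas identify $\alpha_1$ as \emph{the smallest scale at which $m$ never drops below $\mu_1/2$}. At a smaller scale, all growth rates eventually become negative, and Lemma~\ref{lem:turn} shows that $m$ was falling all along. At a larger scale, Lemma~\ref{lem:scale} forces $m$ to turn upward, and Lemma~\ref{lem:turn} keeps it rising.

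\subsection{Asymptotic Behavior}

The same description of $\alpha_1$ tells us where each trajectory ends.

\begin{corollary}\label{cor:limits}
Let $\alpha_1$ be the threshold of Theorem~\ref{thm:main}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha<\alpha_1$, then $T_{\max}<\infty$ and $\vbeta(t)\to\bm 0$ as $t\to T_{\max}$.
\item If $\alpha=\alpha_1$, then $T_{\max}=\infty$ and $\vbeta(t)\to\frac{\rho^2}{2}\ve_1$.
\item If $\alpha>\alpha_1$, then $T_{\max}=\infty$, the loss tends to zero, and $\vbeta(t)/\|\vbeta(t)\|_2\to\ve_d$.
\end{enumerate}
\end{corollary}

We prove this in Appendix~\ref{app:limits}. Proposition~4.7 of \citet{moon} gives explicit sufficient conditions on $\alpha$ for the limits in (i) and (iii), and the corollary gives the exact ranges. The limit in (ii) appears, in other coordinates, within their uniqueness argument.

\begin{remark}[Time Range in Regime 1]
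The original statement of Regime~1 says that $m$ strictly decreases for all $t\ge0$. By (i), the flow arrives at the origin in finite time, so this can only refer to the times at which the flow is defined. In Regimes~2 and~3 the flow is defined on all of $[0,\infty)$.
\end{remark}

\section{Conclusion}

We derived the three regimes of $\ell_2$-SAM from the fact that all growth rates increase with one common norm. This monotonicity allows the norm at most one turn and makes the boundary between collapse and escape a single point. Like the original theorem, our argument concerns one example and depth two. With more examples or more layers, the growth rates are no longer functions of $m$ alone, and we leave those cases open.

\appendix

\section{Core Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:turn}}

\begin{proof}
Let $V:=2m\dot m=\sum_j c_jr_j(m)\beta_j$, which has the sign of $\dot m$. By (\ref{eq:system}),
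\[
\dot V=\sum_{j=1}^d c_j\big(r_j(m)^2+r_j'(m)\,\dot m\big)\beta_j .
\]
Here $c_j,\beta_j,r_j'>0$, and $r_1$ and $r_2$ have no common zero. Hence $\dot V>0$ whenever $V\ge0$. In particular $V>0$ just after $t_0$. It cannot have a first zero after $t_0$, because it would be positive and increasing until then. So $\dot m>0$ after $t_0$, and $T_{\max}=\infty$ by (\ref{eq:life}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}

\begin{proof}
The trajectory $(\vbeta,m)$ at scale $\alpha$ exists forever by (\ref{eq:life}). Let $(\tilde\vbeta,\tilde m)$ be the one at scale $\lambda\alpha$. As long as $\tilde m>m$, which holds initially,
\[
\frac{d}{dt}\log\frac{\tilde\beta_j}{\beta_j}=r_j(\tilde m)-r_j(m)>0\qquad\text{for all } j\in[d],
\]
so $\tilde\beta_j\ge\lambda^2\beta_j$ and therefore $\tilde m\ge\lambda m$. By continuity, there can be no first time at which $\tilde m=m$. Thus $\tilde m\ge\lambda m\ge\lambda\mu_1/2$ throughout, and the second trajectory also exists forever by (\ref{eq:life}). Finally, $r_1(\tilde m)\ge r_1(\lambda\mu_1/2)>0$, so $\tilde\beta_1$ grows exponentially and $\tilde m\to\infty$.
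\end{proof}

\section{SAM with \texorpdfstring{$\ell_2$}{l2}-Perturbations: Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Define the sets of collapsing and escaping scales by
\[
\gC:=\{\alpha>0:\ m_\alpha(t)<\mu_1/2\text{ for some }t\},\qquad
\gE:=\{\alpha>0:\ \dot m_\alpha(t)>0\text{ for some }t\}.
\]
Both are open by continuous dependence on initial data, since $m$ and $\dot m$ are continuous functions of $\vbeta$.

\paragraph{Step 1: Behavior on the two sets.}
Let $\alpha\in\gC$ and choose $T_1$ with $m(T_1)<\mu_1/2$. While $m<\mu_1/2$, all growth rates are negative, so every $\dot\beta_j<0$ and $\dot m<0$. These inequalities therefore persist for all $t\ge T_1$. By Lemma~\ref{lem:turn}, $\dot m<0$ before $T_1$ too. This is the conclusion of Regime~1, and it shows that $\gC\cap\gE=\varnothing$.

Let $\alpha\in\gE$ and let $T_2$ be the first time at which $\dot m\ge0$. Then $m(T_2)\le m(0)$, and $m$ strictly increases on $[T_2,\infty)$ by Lemma~\ref{lem:turn}. When $\alpha<\alpha_2$, this and (\ref{eq:signs}) give the conclusion of Regime~2.

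\paragraph{Step 2: The threshold.}
By (\ref{eq:signs}), $(0,\alpha_0)\subset\gC$ and $(\acrit,\infty)\subset\gE$. So $(0,\infty)\setminus\gC$ is a nonempty closed subset of $[\alpha_0,\infty)$. Let $\alpha_1$ be its least element. Then $(0,\alpha_1)\subset\gC$ by definition, and $(\alpha_1,\infty)\subset\gE$ by Lemma~\ref{lem:scale}. With Step~1, this proves Regimes~1 and~2.

Since $\gE$ is open and disjoint from $(0,\alpha_1)$, we have $\alpha_1\notin\gE$. At scale $\alpha_1$, Lemma~\ref{lem:turn} then gives $\dot m<0$ at all times, while $m\ge\mu_1/2$ because $\alpha_1\notin\gC$. Hence $m(0)>\mu_1/2$ and $\dot m(0)<0$. By (\ref{eq:signs}), $\alpha_0<\alpha_1<\acrit$.

\paragraph{Step 3: Regime 3 and uniqueness.}
The bound $\|\vmu\|_4^4\le\mu_d\|\vmu\|_3^3$ gives $\acrit<\alpha_2$. For $\alpha>\alpha_2$, (\ref{eq:signs}) and Lemma~\ref{lem:turn} thus yield $m(t)\ge m(0)>\frac{\mu_{d-1}+\mu_d}{2}$ for all $t\ge0$. By (\ref{eq:order}), $r_d(m)>r_j(m)$ for every $j<d$.

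If two thresholds satisfied the theorem, any scale between them would obey both Regime~1 and Regime~2. Its $m$ would be always decreasing and eventually increasing, which is impossible.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limits}}\label{app:limits}

\begin{proof}
\textbf{(i)} Take $T_1$ as in Step~1 and put $\delta:=\mu_1-2m(T_1)>0$. For $t\ge T_1$ we have $m\,r_j(m)=\mu_j(2m-\mu_j)\le-\mu_1\delta$, so
\[
2m^2\dot m=\sum_j c_j\,m\,r_j(m)\,\beta_j\le-\mu_1\delta\,m^2 .
\]
Thus $\dot m\le-\mu_1\delta/2$, which forces $T_{\max}<\infty$. By (\ref{eq:life}), $\vbeta\to\bm 0$.

\textbf{(ii)} By Step~2 and (\ref{eq:life}), $T_{\max}=\infty$ and $m$ decreases to a limit $m_\infty\ge\mu_1/2$. A strict inequality would make $\beta_1$, and hence $m$, unbounded. So $m_\infty=\mu_1/2$. For $j\ge2$ we have $r_j(m_\infty)<0$, whence $\beta_j\to0$. It follows that $c_1\beta_1\to\mu_1^2/4$, that is, $\beta_1\to\rho^2/2$.

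\textbf{(iii)} Lemma~\ref{lem:scale} gives $T_{\max}=\infty$ and $m\to\infty$. As all $\beta_j$ are positive, $\langle\vbeta,\vmu\rangle\to\infty$ and the loss tends to zero. For $j<d$, (\ref{eq:order}) gives $\frac{d}{dt}\log(\beta_d/\beta_j)\to2(\mu_d-\mu_j)>0$, so $\beta_j/\beta_d\to0$.
\end{proof}

\section{More Discussion on Related Work}

Nothing in this appendix is used in the proofs above.

\subsection{Comparison with the Original Proof}\label{app:compare}

\citet{moon} introduce the weights $p_j=c_j\beta_j/m^2$ and the moments $M_k=\sum_jp_j\mu_j^k$ for $k\le4$. They derive ODEs for $m$ and for the barrier $M_2/(2M_1)$, and use two propositions on moment inequalities to show that $m$ crosses the barrier only upward. Lemma~\ref{lem:turn} reaches the same conclusion by differentiating $m^2$ twice, with no normalization.

Their two sets of initializations are defined by the order of two hitting times. Five lemmas then treat transversality, openness (through the implicit function theorem), simultaneous exit, and the nonemptiness of each set. Our sets are defined by strict inequalities, so they are open at once, and (\ref{eq:signs}) shows that they are nonempty.

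For uniqueness, they identify the limiting equilibrium of a threshold trajectory and observe that it repels in the $m$ direction. This local fact does not by itself prevent the ray of initializations from meeting the stable set more than once. Lemma~\ref{lem:scale} supplies the global comparison that does, and it makes the study of the equilibrium unnecessary.

\subsection{The Initialization-wise Bound}

Theorem~4.5 of \citet{moon} is a separate quantitative claim: $\beta_j/\beta_d$ reaches an explicit value $\mathrm{LB}_j(\alpha)$ whenever $\alpha>\alpha_1$ and $2m(0)\le\mu_1+\mu_d$. We do not reprove it, because the bound can fail near the upper end of this range.

Take $\vmu=(1,2,3)$, write $v:=2m$, and choose $\alpha$ so that $a:=v(0)=\alpha/\alpha_0=3.9$. Their formula becomes
\[
\log\mathrm{LB}_1(\alpha)=4\Big(3\log\frac{a}{a-1}+\log a-4\log4+3\log3\Big)=\int_a^4\frac{4(4-v)}{v\,(v-1)}\,dv .
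\]
Since $a>98/36=\acrit/\alpha_0$, we have $\alpha>\alpha_1$, $\dot v>0$ at all times, and $v\to\infty$. While $v\le4$, (\ref{eq:order}) gives $r_2>r_3$, so $p_2/p_3$ is at least its initial value $4/9$. During this period,
\[
\dot v=\sum_jp_j\mu_j(v-\mu_j)=(v-1)+p_2(v-3)-2p_3(4-v)\ge(v-1)+0.4\,p_3-0.2\,p_3>v-1 .
\]
Also $\frac{d}{dt}\log(\beta_1/\beta_3)=4(4-v)/v$, so the ratio peaks when $v=4$. Therefore
\[
\max_t\log\frac{\beta_1(t)}{\beta_3(t)}=\int_a^4\frac{4(4-v)}{v\,\dot v}\,dv<\log\mathrm{LB}_1(\alpha).
\]
The example concerns only the size of the amplification. It is consistent with the three regimes of Theorem~\ref{thm:main}.

\end{document}
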